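# LINEAR CONVERGENCE OF SHARPNESS-AWARE MINIMIZATION UNDER OVERPARAMETERIZATION: A PROOF BY ONE TRIANGLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a model interpolates its training data, stochastic gradient methods can converge at a linear rate. Shin et al. (2023) established this for unnormalized sharpness-aware minimization (SAM) on smooth Polyak-Łojasiewicz objectives, using separate estimates for the direction and the length of the SAM gradient. We give a proof that needs neither estimate. After completing the square in the descent inequality, progress depends on a single root-mean-square distance, and one triangle inequality transfers the bound on this distance from SGD to SAM. The argument recovers the theorem with its exact constants for every batch size. It also allows larger step sizes and perturbations, and we show that its perturbation threshold for single-sample SAM is optimal for a guaranteed decrease of the expected loss.

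## 1 INTRODUCTION

Overparameterized models can fit all of their training examples at once. The gradient noise then vanishes together with the loss, and stochastic gradient descent (SGD) with a constant step size converges linearly on smooth Polyak-Łojasiewicz (PL) objectives (Bassily et al., 2018). SAM (Foret et al., 2021) differs from SGD only in evaluating its gradient at a perturbed point. How much extra analysis should this difference require?

The main theorem of Shin et al. (2023) states that the linear rate survives. It is their Theorem 7, and its mini-batch form is their Theorem 12. Their proof starts with two lemmas, one on the alignment of the SAM gradient with the true gradient and one on its norm. It carries the resulting error terms through the SGD calculation, optimizes the step size, and finally verifies a sign condition assumed along the way.

In this work, we measure how far a step lands from the exact gradient step of size $1/\lambda$, where $\lambda$ is the smoothness constant of the loss. For SGD, this distance is found by expanding a square. A SAM step lands close to the SGD step, so the triangle inequality bounds its distance too.

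This gives (i) a short, self-contained proof of the theorem at full strength; (ii) a single linear condition on the step size and the perturbation, which admits all the original parameters and more; and (iii) an example showing that the resulting perturbation threshold is sharp. The complete proof of (i) and (ii) is Appendix A, which is independent of (iii).

## 2 BACKGROUND

We minimize an empirical risk

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

with differentiable $f_i$. A mini-batch $I=(i_1,\dots,i_B)$ consists of $B$ independent uniform indices, and its gradient is $g_I(x)=\frac1B\sum_{k=1}^B\nabla f_{i_k}(x)$.

### 2.1 SHARPNESS-AWARE MINIMIZATION

Like Shin et al. (2023), we study the unnormalized form of SAM (Andriushchenko & Flammarion, 2022). Given a step size $\eta\ge0$ and a perturbation parameter $\rho\ge0$, it draws a fresh batch $I_t$ at each step and sets

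$$x_{t+1}=x_t-\eta\, g_{I_t}\big(x_t+\rho\, g_{I_t}(x_t)\big). \tag{1}$$

The case $\rho=0$ is SGD.

### 2.2 OVERPARAMETERIZATION

Overparameterization enters through the following property.

**Definition 1.** *(Interpolation) Some point $x^\star$ minimizes every $f_i$, with $f_i(x^\star)=0$.*

In particular, $f_i\ge0$. This is the notion that Shin et al. (2023) describe in their Section 2.2 and use in their proof, through the inequality $\|\nabla f_i\|^2\le2\beta f_i$. Their displayed definition records only that $f_i$ and $\nabla f_i$ vanish at $x^\star$. Section 6 explains why minimality must be understood as part of it.

## 3 CONVERGENCE ANALYSIS OF SAM BY COMPARISON WITH SGD

Two more definitions are needed to state the result.

**Definition 2.** *(Smoothness) For $L>0$, a function is $L$-smooth if its gradient is $L$-Lipschitz on $\mathbb R^d$.*

**Definition 3.** *(Polyak-Łojasiewicz) For $\alpha>0$, the function $f$ is $\alpha$-PL if $\|\nabla f\|^2\ge\alpha(f-\min f)$ everywhere.*

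Throughout, we write

$$\kappa_B=\frac1B\Big(\frac{B-1}{2}+\frac\beta\alpha\Big),\qquad s=\sqrt{2\kappa_B}.$$

**Theorem 4.** *Let every $f_i$ be $\beta$-smooth, let $f$ be $\lambda$-smooth and $\alpha$-PL, and assume interpolation. If $\rho,\eta\ge0$ satisfy*

$$\beta\rho s+\lambda\eta s^2\le1, \tag{2}$$

*then the iterates (1) satisfy, for all $t\ge0$,*

$$\mathbb E f(x_t)\le\Big(1-\frac{\alpha\eta}{2}(1-\beta\rho s)\Big)^t f(x_0).$$

The original theorem follows by substituting its step size.

**Corollary 5.** *(Shin et al., 2023, Theorems 7 and 12) Make the same assumptions on $f$ and the $f_i$. For any $B\in\mathbb N$ and $0\le\rho\le\frac1{(\beta/\alpha+1/2)\beta}$, the iterates (1) with step size*

$$\eta_B^\star=\frac{1-(\kappa_B+1/2)\beta\rho}{2\lambda\kappa_B(\beta\rho+1)^2}$$

*satisfy*

$$\mathbb E f(x_t)\le\Big(1-\frac{\alpha\eta_B^\star}{2}\big(1-(\kappa_B+\tfrac12)\beta\rho\big)\Big)^t f(x_0).$$

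*For $B=1$, the step size is $\eta^\star=\frac{\alpha-(\beta+\alpha/2)\beta\rho}{2\lambda\beta(\beta\rho+1)^2}$ and the factor is $1-\frac{\alpha-(\beta+\alpha/2)\beta\rho}{2}\eta^\star$.*

Both statements are proved in Appendix A. The following remarks compare that proof with the original one.

- The alignment and norm lemmas (their Lemmas 5 and 6) are not needed in any form. We never estimate the inner product or the norm of the SAM gradient separately. The perturbation is handled once, in (7).

- The original proof tracks both $f(x)$ and $\|\nabla f(x)\|^2$. To apply PL, it must show that a coefficient $\tau_2$, depending on $\eta$, $\rho$ and $B$, is nonnegative. Here every error term is a multiple of $\|\nabla f(x)\|^2$, and this verification disappears.

- The original constants play no part in the recursion. They are recovered at the end from $s\le(s^2+1)/2$.

- The shorter proof gives more. For $\beta\rho s<1$, the largest step size allowed by (2) yields the factor $1-\frac{\alpha(1-\beta\rho s)^2}{2\lambda s^2}$, with no loss of $(\beta\rho+1)^2$. For $B=1$, the range of $\beta\rho$ grows from order $\alpha/\beta$ to order $\sqrt{\alpha/\beta}$.

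## 4 TIGHTNESS OF THE PERTURBATION BOUND

For $B=1$, Theorem 4 gives a contraction with small positive step sizes whenever $\rho<\sqrt{\alpha/(2\beta^3)}$. This threshold cannot be raised by any constant factor, even when $\beta/\alpha$ is large.

**Proposition 6.** *For every $C>1$, there are $f_1,f_2:\mathbb R\to\mathbb R$ satisfying the smoothness, PL and interpolation assumptions, with $\beta/\alpha$ arbitrarily large, and a point $x_0$ with the following property. For $B=1$ and $\rho=C\sqrt{\alpha/(2\beta^3)}$, every step size $\eta>0$ gives $\mathbb E f(x_1)>f(x_0)$.*

The construction is in Appendix B. Its two losses have nearly opposite gradients and nearly opposite curvatures. The perturbation shrinks the gradient that helps and enlarges the one that hurts.

## 5 RELATED WORK

Linear convergence under the PL condition goes back to Polyak (1963). Bassily et al. (2018) proved it for SGD under interpolation, and the two moment calculations in step 1 of our proof appear there and in Shin et al. (2023). Their outcome is a strong growth condition (Schmidt & Le Roux, 2013), whose derivation from interpolation and PL is also known (Vaswani et al., 2019). General analyses of biased stochastic gradients include Bottou et al. (2018) and Ajalloeian & Stich (2020).

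For stochastic SAM, Andriushchenko & Flammarion (2022) obtained sublinear rates under bounded variance. The revised version of Shin et al. (2023) retains the two-lemma proof of the linear rate in its Appendix H. Oikonomou & Loizou (2025) cover more general noise and normalized updates. With the noise bound supplied by the present assumptions at $B=1$, their Corollary 3.3 requires $\rho\le\alpha/(\beta(\alpha+4\beta))$, which is only part of the range in Corollary 5. Oikonomou & Loizou (2026) allow $\rho<1/\beta$ when the $f_i$ are convex and $f$ is strongly convex.

The closest arguments to ours are deterministic. Khanh et al. (2024) view unnormalized SAM as a gradient method with relative error, and we apply this observation to each batch. Completing the square for an inexact gradient step is classical (Friedlander & Schmidt, 2012). Adly & Le (2026) give a very short analysis of full-batch SAM, which yields descent when the SAM gradient $h$ satisfies $\|\nabla f-h\|<\|\nabla f\|$. Sampling noise can violate that condition even at $\rho=0$. We work instead with $\nabla f-\lambda\eta h$ in mean square, where the step size damps the noise, and compare with SGD on the same batch.

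## 6 DISCUSSION

In Section 2 we require $x^\star$ to minimize each $f_i$. The original theorem would be false if $x^\star$ were merely a common stationary point with value zero. For example, take $f_1=5x^2$ and $f_2=-4x^2$, so that $\alpha=2$, $\beta=10$ and $\lambda=1$. Then $B=1$ and $\rho=0$ give $\eta^\star=1/10$ and $\mathbb Ef(x_1)=1.62\,f(x_0)$.

In Section 3 the indices in a batch are independent, as in the original calculation. The results also hold for uniform sampling without replacement. For a uniform pair $i\ne j$,

$$\mathbb E\langle\nabla f_i,\nabla f_j\rangle=\frac{n\|\nabla f\|^2-\mathbb E\|\nabla f_i\|^2}{n-1}\le\|\nabla f\|^2,$$

so the equality in (5) becomes an upper bound and the rest of the proof is unchanged.

In Section 4 we rule out a bound $\mathbb Ef(x_t)\le q^tf(x_0)$ with $q\le1$ beyond the threshold. The example does not exclude convergence after an initial increase.

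## 7 CONCLUSION

Under overparameterization, the linear rate of unnormalized SAM follows from the one-step estimate for SGD and one triangle inequality. This comparison recovers the theorem of Shin et al. (2023) for all batch sizes and enlarges its range of parameters.

## REFERENCES

S. Adly and B. K. Le. Stationarity floors and vanishing perturbations in sharpness-aware minimization. arXiv:2608.06692, 2026.

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

M. Andriushchenko and N. Flammarion. Towards understanding sharpness-aware minimization. *ICML*, 2022.

R. Bassily, M. Belkin, and S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

L. Bottou, F. E. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 2018.

P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

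M. P. Friedlander and M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 2012.

P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, and D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. *NeurIPS*, 2024.

D. Oikonomou and N. Loizou. Sharpness-aware minimization: General analysis and improved rates. *ICLR*, 2025. arXiv:2503.02225.

D. Oikonomou and N. Loizou. Adaptive sharpness-aware minimization with a Polyak-type step size: A theory-grounded scheduler. *ICML*, 2026. arXiv:2606.01827.

B. T. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 1963.

M. Schmidt and N. Le Roux. Fast convergence of stochastic gradient descent under a strong growth condition. arXiv:1308.6370, 2013.

S. Shin, D. Lee, M. Andriushchenko, and N. Lee. The effects of overparameterization on sharpness-aware minimization: An empirical and theoretical analysis. 2023. Revised as *Critical influence of overparameterization on sharpness-aware minimization*, arXiv:2311.17539. Theorem and lemma numbers refer to the manuscript with the earlier title.

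S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

## A PROOF OF THEOREM 4 AND COROLLARY 5

We use the standard descent inequality for an $L$-smooth function $F$, obtained by integrating $\nabla F$ along a segment, with its square completed:

$$F(x-u)\le F(x)-\langle\nabla F(x),u\rangle+\frac L2\|u\|^2=F(x)+\frac{\|\nabla F(x)-Lu\|^2-\|\nabla F(x)\|^2}{2L}. \tag{3}$$

For a random vector $Z$, let $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. We assume $f\not\equiv0$, since otherwise both statements are trivial.

*Proof of Theorem 4.* Put $\gamma=\lambda\eta$ and $\delta=\beta\rho s$, so that (2) reads $\gamma s^2\le1-\delta$. Fix $x$, and denote the full, SGD and SAM gradients by

$$v=\nabla f(x),\qquad g=g_I(x),\qquad h=g_I(x+\rho g).$$

**step 1. The SGD step.** Since $f_i\ge0$, applying (3) to $f_i$ with $u=\nabla f_i(x)/\beta$ gives $\|\nabla f_i(x)\|^2\le2\beta f_i(x)$. Averaging over $i$, with Jensen's inequality on the left and PL on the right,

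$$\|v\|^2\le\mathbb E\|\nabla f_i(x)\|^2\le2\beta f(x)\le\frac{2\beta}{\alpha}\|v\|^2. \tag{4}$$

If $v=0$, then (4) shows that $f(x)=0$ and that the update fixes $x$, so (8) below holds. Assume $v\ne0$. Independence of the indices gives

$$\|g\|_{L^2}^2=\frac1B\,\mathbb E\|\nabla f_i(x)\|^2+\frac{B-1}{B}\|v\|^2\le s^2\|v\|^2. \tag{5}$$

As $\mathbb Eg=v$ and $\gamma s^2\le1-\delta$,

$$\|v-\gamma g\|_{L^2}^2=(1-2\gamma)\|v\|^2+\gamma^2\|g\|_{L^2}^2\le(1-\gamma-\gamma\delta)\|v\|^2. \tag{6}$$

**step 2. From SGD to SAM.** The map $g_I$ is an average of $\beta$-Lipschitz maps, so $\|h-g\|_{L^2}\le\beta\rho\|g\|_{L^2}\le\delta\|v\|$. By the triangle inequality,

$$\|v-\gamma h\|_{L^2}\le\Big(\sqrt{1-\gamma-\gamma\delta}+\gamma\delta\Big)\|v\|\le\sqrt{1-\gamma+\gamma\delta}\;\|v\|. \tag{7}$$

The last inequality holds because the square root has slope at least $1/2$ on $(0,1]$. The two radicands differ by $2\gamma\delta$, and they lie in $[0,1]$ by (6) and $\delta\le1$.

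**step 3. Descent.** Apply (3) to $f$ with $u=\eta h$, take expectations, and use (7) and PL:

$$\mathbb Ef(x-\eta h)\le f(x)-\frac{\eta}{2}(1-\delta)\|v\|^2\le\Big(1-\frac{\alpha\eta}{2}(1-\delta)\Big)f(x). \tag{8}$$

This holds at every $x$, so the factor is nonnegative because $f\ge0$ and $f\not\equiv0$. Conditioning on $x_t$ and iterating proves the theorem. $\square$

*Proof of Corollary 5.* Let $c=1-(\kappa_B+\frac12)\beta\rho$. At a point where $f>0$, (4) gives $\beta/\alpha\ge\frac12$. Hence $\kappa_B\le\beta/\alpha$, and the bound on $\rho$ gives $c\ge0$. Since $s\le(s^2+1)/2=\kappa_B+\frac12$,

$$0\le\lambda\eta_B^\star s^2=\frac{c}{(\beta\rho+1)^2}\le c\le1-\beta\rho s.$$

Thus (2) holds, and the factor in Theorem 4 is at most $1-\alpha\eta_B^\star c/2$. $\square$

## B PROOF OF PROPOSITION 6

Let $a=1/\sqrt2$. Define an odd function $\phi$ whose derivative on $[0,\infty)$ interpolates linearly between the points

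$$(0,1),\qquad(1,0),\qquad(1+a,-a),\qquad(1+2a,0)$$

and is zero afterwards. The positive and negative parts of this graph each have area $1/2$. Therefore $\phi$ is $1$-smooth, satisfies $|\phi|\le1/2$, and vanishes outside $[-3,3]$.

For small $\varepsilon>0$, take the two losses

$$f_\pm=f\pm\phi,\qquad f(x)=\tfrac12\big(1+\varepsilon(x+3)\big)^2.$$

They are nonnegative because $f\ge1/2$ on $[-3,3]$, and both vanish at $x^\star=-3-1/\varepsilon$. The assumptions hold with $\alpha=2\varepsilon^2$, $\lambda=\varepsilon^2$ and $\beta=1+\varepsilon^2$. As $\varepsilon\to0$, we have $\beta/\alpha\to\infty$ and $\rho=(C+o(1))\varepsilon$.

Start at $x_0=\sqrt\varepsilon$. The full gradient is $v=f'(x_0)=(1+o(1))\varepsilon$, and the sample gradients are $g_\pm=v\pm(1-x_0)$. For small $\varepsilon$, the points $x_0$ and $x_0+\rho g_\pm$ lie in $[0,1]$, where $f_\pm'$ is affine with slope $\varepsilon^2\mp1$. The SAM gradients are therefore $h_\pm=(1+\rho\varepsilon^2\mp\rho)g_\pm$, with mean

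$$\mathbb Eh=(1+\rho\varepsilon^2)v-\rho(1-x_0)=(1-C+o(1))\varepsilon<0.$$

Since $f$ is convex and $v>0$, every $\eta>0$ gives

$$\mathbb Ef(x_1)\ge f(x_0)-\eta v\,\mathbb Eh>f(x_0).\qquad\square$$
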